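# The Cost of Identifying Independent Variable Sets in LTL: A Factor of Four per Next Subformula Suffices, and Is Optimal under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Oca, Hermo and Bolotov partition the system variables of an LTL specification into minimal independent sets by asking a model checker about three copies of the specification. For a formula with $x$ next subformulae and $u$ until subformulae, the standard bound on the cost of such a query is $8^{x+u}$. We determine how far the dependence on $x$ can be improved. Our time bounds for formulae omit factors polynomial in the length and singly exponential in the number of variables.

The same partition can be computed in time $4^x16^u$ for every formula, and in time $4^{x+u}$ for safety and co-safety formulae. Under the Strong Exponential Time Hypothesis (SETH), the base 4 cannot be lowered, even for safety formulae with $u=1$. Unconditionally, every dependent set has a counterexample of length $O((x+u+1)4^x9^u)$, and length $4^{x-1}$ can be necessary. The general algorithm rests on a canonical form that decides LTL equivalence in time $2^x4^u$. For deterministic Büchi automata the third copy cannot be saved: shortest counterexamples can have cubic length, and under SETH the exponent 3 in the running time is optimal.

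## 1. Introduction

Synthesis from Linear Temporal Logic (LTL) is expensive, so it pays to split a specification into parts that constrain disjoint sets of system variables. Iannopollo et al. (2018) proposed finding such parts with a model checker. A set $V$ of system variables is independent in $\varphi$ when

$$(\varphi_V\wedge\varphi_{\overline V})\to\varphi \tag{1}$$

is valid, where $\varphi_V$ and $\varphi_{\overline V}$ are renamed copies of $\varphi$. Oca, Hermo and Bolotov (2023) analysed this test and derived the algorithm $\mathcal{NDC}$, which finds the minimal independent sets with polynomially many queries.

The cost of $\mathcal{NDC}$ lies in those queries. If $\varphi$ has $x$ next subformulae and $u$ until subformulae, its tableau has $2^{x+u}$ states, whereas the tableau of (1) has up to $8^{x+u}$. In this paper we ask whether the third power is necessary.

For next subformulae, the right power is the second. We obtain the following bounds, where $O^*$ hides the factors mentioned in the abstract. The lower bounds on time assume SETH and hold for every $\varepsilon>0$. Everything else is unconditional.

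| Input | Time achieved | Time excluded | Worst-case length of a shortest counterexample |
|---|---|---|---|
| Any LTL formula | $O^*(4^x16^u)$ | $O^*((4-\varepsilon)^x)$ for $u=1$ | $O((x+u+1)4^x9^u)$; at least $4^{x-1}$ for $u=1$ |
| Safety formula | $O^*(4^{x+u})$ | $O^*((4-\varepsilon)^{x+u})$ | $O((u+1)4^{x+u})$; at least $4^{x-1}$ for $u=1$ |
| Deterministic Büchi automaton with $N$ states, fixed variables | $O(N^3)$ | $O(N^{3-\varepsilon})$ | $\Theta(N^3)$ |

The general time bound improves on $8^{x+u}$ when $u<x$, as in specifications with long delays and few eventualities. We do not determine the best dependence on $u$ for arbitrary formulae.

The improvement starts by adding a fourth copy of $\varphi$. This turns (1) into an equivalence between two formulae with two copies each. The main work is to decide that equivalence without building the product of the two sides. The last row of the table shows that this step needs the particular structure of LTL.

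### Related Work

Finkbeiner et al. (2021) decompose Büchi automata by projection and language containment. Akshay et al. (2024) study a different notion, in which some outputs are determined by the other variables. We know of no earlier worst-case bound for (1), or for LTL equivalence, with a smaller base than the tableau construction gives (Vardi and Wolper, 1994).

Independence is a multivalued dependency, and its symmetric form in Lemma 1 is the tuple-exchange property of Fagin (1977). Equivalence can be tested without a product for deterministic finite automata (Hopcroft, 1971) and for deterministic weak automata (Löding, 2001). LTL tableaux are deterministic when read backwards (Carton and Michel, 2003), and their triangular form is familiar from the algebraic study of temporal logic (Cohen et al., 1993). Minimising them does not decide equivalence, because an infinite trace has no last position from which to start.

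We deal with this by signed counts of closed paths, an idea used for cyclic languages by Berstel and Reutenauer (1990). Lemma 5 adapts the uniqueness argument for minimal presentations of sofic systems (Fischer, 1975). Our contribution is to compute a canonical signed count from an LTL formula with an overhead that is exponential in $u$ alone.

The conditional lower bounds divide a satisfiability instance among several checkers, following Williams (2005) and work on automata intersection (de Oliveira Oliveira and Wehar, 2020).

## 2. Preliminaries

### Linear Temporal Logic

Formulae are built from variables and the constant true by $\neg$, $\wedge$, $\bigcirc$ and $\mathcal U$. Other connectives are abbreviations, so $\Box$ contributes one until. We always count *distinct* subformulae of the forms $\bigcirc\xi$ and $\xi\,\mathcal U\,\zeta$.

A trace is an infinite word over the alphabet $\Gamma$ of valuations. A *lasso* is a trace $wv^\omega$ with $v$ non-empty, and its length is $|w|+|v|$. Inequivalent formulae differ on some lasso.

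A formula is a *safety* formula if every trace that violates it has a prefix all of whose extensions violate it. It is *co-safety* if its negation is safety. Both classes are closed under conjunction.

We write $O^*(T)$ for $T\cdot2^{O(m)}\ell^{O(1)}$, where $m$ is the number of variables and $\ell$ is the length of the input.

### Independent sets

The variables are divided into environment variables $\mathcal I$ and system variables $\mathcal O$. A *play* is an infinite sequence of valuations of $\mathcal I$. For $V\subseteq\mathcal O$, put $\overline V=\mathcal O\setminus V$. The formula $\varphi_V$ is obtained from $\varphi$ by replacing each $z\in\overline V$ with a fresh variable $z'$.

**Definition 1 (Independence).** The set $V$ is *independent* in $\varphi$ if (1) is valid, and *dependent* otherwise. A *counterexample* is a trace that falsifies (1).

For $Z\subseteq\overline V$, let
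$$Q(V,Z)=\varphi_V\wedge\varphi_{\overline V}\wedge\neg\varphi\wedge\bigwedge_{z\in Z}\Box(z\leftrightarrow z').$$

**Fact A** (Oca et al., 2023, Lemma 6). Let $W\supseteq V$ be independent and let $z\in\mathcal O\setminus W$. If $Q(V,Z)$ is satisfiable, then so is $Q(V,Z\cup\{z\})$.

### Two classical results and a hypothesis

**Fact B** (automata minimisation; Hopcroft, 1971). In a deterministic automaton with $N$ labelled states, call two states equivalent if every word leads from them to equally labelled states. This equivalence can be computed in time $O(|\Gamma|N\log N)$. Inequivalent states are distinguished by a word of length less than $N$.

**Fact C** (Shitov, 2019). The unital algebra generated by a set of $d\times d$ matrices over a field is spanned by the products of at most $2d\log_2d+4d$ of them.

SETH (Impagliazzo and Paturi, 2001) asserts that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulae with $n$ variables cannot be decided in time $O((2-\delta)^n)$.

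## 3. Independence as an equivalence

Note that $\varphi_\emptyset$ is the copy of $\varphi$ in which all system variables are primed.

**Lemma 1.** *The set $V$ is independent in $\varphi$ if and only if $\varphi_V\wedge\varphi_{\overline V}$ and $\varphi\wedge\varphi_\emptyset$ are equivalent. A lasso on which they differ yields a counterexample of the same length.*

*Proof.* The equivalence is the conjunction of four implications:
$$\varphi_V\wedge\varphi_{\overline V}\to\varphi,\qquad \varphi_V\wedge\varphi_{\overline V}\to\varphi_\emptyset,\qquad \varphi\wedge\varphi_\emptyset\to\varphi_V,\qquad \varphi\wedge\varphi_\emptyset\to\varphi_{\overline V}.$$
The first is (1). The others arise from it by exchanging primed and unprimed variables on $\mathcal O$, on $\overline V$ and on $V$, respectively. Hence a trace that falsifies any of them becomes a counterexample after the same exchange. ∎

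It remains to decide equivalence at about the cost of one side. In Sections 4 and 5, $\varphi$ and $\psi$ are arbitrary formulae over a common alphabet $\Gamma$. Every construction described for $\varphi$ is also applied to $\psi$.

## 4. Semantic notions underlying the equivalence test

### Types

List the temporal subformulae of $\varphi$ as $\tau_1,\dots,\tau_t$, with $t=x+u$, so that each comes after its own temporal subformulae. We call the indices *levels*, and write $U$ for the set of levels of until subformulae.

**Definition 2 (Type).** The type $\mathrm{tp}_\varphi(\sigma)\in\{0,1\}^t$ of a trace $\sigma$ is defined bit by bit. If $i\in U$, bit $i$ is the truth value of $\tau_i$ on $\sigma$. If $\tau_i=\bigcirc\xi$, it is the truth value of $\xi$ on $\sigma$.

Given a letter $c$ and a *state* $q\in\{0,1\}^t$, assign a value $[\xi]_{c,q}$ to each subformula $\xi$. Variables are read from $c$, Boolean connectives are evaluated as usual, and
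$$[\tau_i]_{c,q}=\begin{cases}q_i&\text{if }\tau_i=\bigcirc\xi,\\ [\zeta]_{c,q}\vee([\xi]_{c,q}\wedge q_i)&\text{if }\tau_i=\xi\,\mathcal U\,\zeta.\end{cases}$$
Define the state $cq$ by $(cq)_i=[\xi]_{c,q}$ in the first case and $(cq)_i=[\tau_i]_{c,q}$ in the second.

This is a deterministic automaton $A^\varphi$ that reads words from right to left, so that $(vw)q=v(wq)$. By induction on $\xi$, the value $[\xi]_{c,\mathrm{tp}_\varphi(\sigma)}$ is the truth value of $\xi$ on $c\sigma$. Therefore $\mathrm{tp}_\varphi(w\sigma)=w\,\mathrm{tp}_\varphi(\sigma)$.

**Example 1.** Take $\varphi=\Box(p\to\bigcirc^n(a\wedge b))$, with $\mathcal O=\{a,b\}$ and $V=\{a\}$. A type of the query (1) records $a\wedge b'$, $a'\wedge b$ and $a\wedge b$ at $n$ consecutive times. All triples of values except $(1,1,0)$ occur, so at least $7^n$ types are realised. Each side of the equivalence in Lemma 1 has only $4^{n+1}$ states.

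Level $i$ is *idle* on the transition $(c,q)$ if $\tau_i=\xi\,\mathcal U\,\zeta$, $[\xi]_{c,q}=1$ and $[\zeta]_{c,q}=0$. For $v\in\Gamma^+$, it is idle on $(v,q)$ if it is idle on every transition of the path that reads $v$ from $q$. Write $q_{<i}$ for the first $i-1$ bits of $q$. The order of the levels gives the following property for letters, and induction on $|v|$ extends it to words.

> **(T)** Whether level $i$ is idle on $(v,q)$ depends only on $v$ and $q_{<i}$. If it is idle, then $(vq)_i=q_i$. Otherwise, $(vq)_i$ depends only on $v$ and $q_{<i}$.

A word may have several fixed points. The next lemma selects one from any invariant set.

**Lemma 2.** *Let $v\in\Gamma^+$, and let $F$ be a non-empty set of states with $vF\subseteq F$. Call $q\in F$ redundant at level $i$ if*

- *$q_i=1$ and level $i$ is idle on $(v,q)$, and*
- *some $q'\in F$ has $q'_{<i}=q_{<i}$ and $q'_i=0$.*

*Exactly one fixed point of $v$ in $F$ is redundant at no level. For $F=\{0,1\}^t$, it is $\mathrm{tp}_\varphi(v^\omega)$.*

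*Proof.* Let $F_i$ be the set of prefixes of length $i$ of members of $F$. By (T), $v$ acts on $F_i$, and redundancy at level $i$ depends only on the prefix of length $i$. We show by induction that $F_i$ has exactly one fixed point that is not redundant at any level up to $i$. The case $i=0$ is trivial.

Let $s$ be this point in $F_{i-1}$. Any candidate in $F_i$ extends $s$. The extensions of $s$ in $F_i$ form a non-empty subset of $\{s0,s1\}$, which $v$ maps into itself.

- If level $i$ is not idle, then $v$ is constant on this subset. It has one fixed point there, which is not redundant at $i$.
- If level $i$ is idle, then $v$ fixes the subset pointwise. A sole member is not redundant at $i$. If both members are present, then $s1$ is redundant and $s0$ is not.

This completes the induction.

Finally, $q=\mathrm{tp}_\varphi(v^\omega)$ is fixed by $v$. If level $i$ is idle on $(v,q)$, then the right argument of $\tau_i$ fails at every position of $v^\omega$. Hence $q_i=0$, and $q$ is not redundant at $i$. ∎

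### Colours, components and characters

**Definition 3 (Colour).** The colour of a state $q$ of $A^\varphi$ is the language
$$\kappa(q)=\{cw: c\in\Gamma,\ w\in\Gamma^*,\ [\varphi]_{c,wq}=1\}.$$

Thus $\kappa(\mathrm{tp}_\varphi(\sigma))$ consists of the non-empty words $w$ with $w\sigma\models\varphi$. Since colours are languages, those of $A^\varphi$ and $A^\psi$ can be compared. The colour of $cq$ is determined by $c$ and $\kappa(q)$.

Take one basis vector $\mathbf e_\kappa$ over $\mathbb Q$ for each colour, and put
$$f_\varphi(v)=\mathbf e_{\kappa(\mathrm{tp}_\varphi(v^\omega))}\qquad(v\in\Gamma^+).$$
Inequivalent formulae differ on a lasso with a non-empty prefix. Consequently,
$$\varphi\text{ and }\psi\text{ are equivalent if and only if }f_\varphi=f_\psi. \tag{2}$$

**Definition 4 (Component).** For $S\subseteq U$, let $A^\varphi_S$ be the partial automaton whose states have $q_i=1$ for all $i\in S$, and whose transitions are those on which all levels of $S$ are idle. A *component of $\varphi$* is a strongly connected component $C$ of some $A^\varphi_S$ that contains a transition. It keeps only its internal transitions, and we write $S_C=S$.

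Components belonging to different sets $S$ are regarded as different, even if they share states. The automata $A^\varphi_S$ have $\sum_S2^{t-|S|}=2^x3^u$ states altogether.

**Definition 5 (Character).** The character of a partial automaton $H$ with coloured states is
$$\mathrm{ch}_H(v)=\sum_{q\,:\,vq=q\text{ in }H}\mathbf e_{\kappa(q)}\qquad(v\in\Gamma^+).$$

**Lemma 3.** *We have $f_\varphi=\sum_C(-1)^{|S_C|}\,\mathrm{ch}_C$, where $C$ ranges over the components of $\varphi$.*

*Proof.* Apply Lemma 2 with $F=\{0,1\}^t$. A fixed point of $v$ is redundant at all levels of $S$ exactly when its closed path lies in $A^\varphi_S$. That path then lies in exactly one component of $A^\varphi_S$. By inclusion–exclusion, the signed sum counts only the fixed point that is redundant at no level. ∎

## 5. Properties that yield a canonical form

Different signed sums of components can have the same character. We now rewrite Lemma 3 in terms of characters that are linearly independent.

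On the disjoint union of all components of $\varphi$ and $\psi$, put $q\approx q'$ if the two states have the same colour and the same words can be read from them. This relation is compatible with the transitions. The *reduced component* $\widehat C$ is the quotient automaton on the classes that meet $C$. It is strongly connected, so two reduced components that share a class are equal.

Passing from $C$ to $\widehat C$ may merge fixed points. The key observation is that components we have already constructed account for the loss.

**Definition 6 (Subordinate component).** An *$i$-sibling* of $q$ in $C$ is a state $q'$ of $C$ such that $q'_{<i}=q_{<i}$, $q'_i=0$, and $q'\approx q$ as states of $C$. For components $C,D$ of the same formula, write $D\trianglelefteq C$ if

- $S_D\supseteq S_C$ and the states of $D$ belong to $C$, and
- each state of $D$ has an $i$-sibling in $C$ for every $i\in S_D\setminus S_C$.

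When $S_D\supseteq S_C$, the remaining conditions can be checked on any single state of $D$. Indeed, $D$ is strongly connected within $A^\varphi_{S_C}$, so it lies in $C$ as soon as one of its states does. Suppose also that $q$ has an $i$-sibling $q'$, with $i\in S_D$, and that $(c,q)$ is a transition of $D$. Then $c$ can be read from $q'$ in $C$, and $cq'\approx cq$. Level $i$ is idle, so (T) shows that $cq'$ is an $i$-sibling of $cq$.

**Lemma 4.** *For every component $C$,*
$$\mathrm{ch}_{\widehat C}=\sum_{D\trianglelefteq C}(-1)^{|S_D\setminus S_C|}\,\mathrm{ch}_D.$$

*Proof.* Fix $v\in\Gamma^+$. Let $r$ be a fixed point of $v$ in $\widehat C$, and let $F$ be the set of states of $C$ in the class $r$. Then $v$ can be read in $C$ from every state of $F$, and $vF\subseteq F$. Every fixed point of $v$ in $C$ belongs to exactly one such $F$.

No state of $F$ is redundant at a level in $S_C$, since that bit is 1 throughout $C$. Lemma 2 and inclusion–exclusion give
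$$1=\sum_{T\subseteq U\setminus S_C}(-1)^{|T|}\,\bigl|\{q\in F: vq=q,\ q\text{ is redundant at all levels of }T\}\bigr|.$$
A fixed point $q\in F$ is counted for $T$ exactly when its closed path lies in $A^\varphi_{S_C\cup T}$ and it has an $i$-sibling in $C$ for all $i\in T$. By the remark after Definition 6, this means that $q$ is a fixed point of $v$ in a component $D\trianglelefteq C$ with $S_D=S_C\cup T$. Multiply the equation by $\mathbf e_{\kappa(r)}$ and sum over $r$. ∎

If $D\trianglelefteq C$ and $D\ne C$, then $S_C\subsetneq S_D$. We may therefore define integers by recursion on $|S_D|$:
$$m_D=1-\sum_{C\ne D,\ D\trianglelefteq C}m_C. \tag{3}$$
For a reduced component $R$, put
$$n_\varphi(R)=\sum_{C\text{ of }\varphi,\ \widehat C=R}(-1)^{|S_C|}\,m_C. \tag{4}$$

**Corollary 1.** *We have $f_\varphi=\sum_Rn_\varphi(R)\,\mathrm{ch}_R$.*

*Proof.* Expand the right-hand side by Lemma 4. The coefficient of $\mathrm{ch}_D$ is $(-1)^{|S_D|}\sum_{C:\,D\trianglelefteq C}m_C$, which equals $(-1)^{|S_D|}$ by (3). Now apply Lemma 3. ∎

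**Lemma 5.** *The characters of distinct reduced components are linearly independent.*

*Proof.* Say that a word *resets* a partial automaton if it can be read from some state, and leads to one and the same state wherever it can be read.

Every component $C$ has such a word. Let $v$ label a closed path at $q$ that uses every transition of $C$, and suppose that $v^t$ can be read in $C$ from $q'$. We claim that $v^iq'$ agrees with $q$ on the first $i$ levels. The levels below $i$ agree by induction and (T). If level $i$ is not idle on $(v,q)$, it agrees by (T) as well. Otherwise it is idle on every transition of $C$, so bit $i$ is constant on $C$. Thus $v^t$ resets $C$, and also $\widehat C$.

Now take distinct reduced components $R_1,\dots,R_k$ and non-zero coefficients $\lambda_1,\dots,\lambda_k$. Let $X_j$ be the set of words that can be read from some state of $R_j$. This set is closed under factors. By strong connectivity, for all $w,w'\in X_j$ there is a non-empty $y$ with $wyw'\in X_j$.

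Choose $X$ maximal under inclusion among the $X_j$, and let $J=\{j:X_j=X\}$. By joining words of $X$, we obtain $z\in X$ that contains

- for each $j\notin J$, a factor outside $X_j$;
- for each $j\in J$, a factor that resets $R_j$.

For $j\in J$, the word $z$ resets $R_j$ to some state $r_j$. A word $w$ can be read from $r_j$ exactly when $wz\in X$, a condition that does not depend on $j$. The $r_j$ are distinct $\approx$-classes, so their colours must be distinct.

Finally, choose a non-empty $y$ with $zyz\in X$. For $j\in J$, the only fixed point of $zy$ in $R_j$ is $r_j$. For $j\notin J$, there is none. Hence
$$\sum_j\lambda_j\,\mathrm{ch}_{R_j}(zy)=\sum_{j\in J}\lambda_j\,\mathbf e_{\kappa(r_j)}\ne0.$$
∎

**Example 2.** Let $\varphi=a\,\mathcal U\,b$, and let $\psi=\neg(\neg b\,\mathcal U\,(\neg a\wedge\neg b))$ be the corresponding weak until. The automata $A^\varphi$ and $A^\psi$ give the same two-state reduced component, so minimisation alone does not distinguish them. Each formula also has a one-state component with $S=\{1\}$, which loops on the letter $\{a\}$ and receives coefficient $-1$. These two components have different colours. Thus $n_\varphi\ne n_\psi$, and indeed the formulae differ on $\{a\}^\omega$.

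For $\varphi\vee\neg\varphi$, the two states have the same colour. State 0 is now a sibling of state 1, so (3) gives the one-state component coefficient 0. What remains is the canonical form of the constant true.

## 6. A faster algorithm for independent sets

**Algorithm 1** (`Equivalent`). *Input:* formulae $\varphi$ and $\psi$.

1. Build $A^\varphi$ and $A^\psi$, and determine which of their states have equal colours.
2. Compute all components of both formulae.
3. Compute $\approx$ and the reduced components.
4. Evaluate (3) in order of increasing $|S_D|$, and then (4).
5. Return *true* if $n_\varphi(R)=n_\psi(R)$ for every $R$, and *false* otherwise.

### Correctness and cost of the algorithm

**Theorem 1.** *Let $\varphi$ and $\psi$ each have at most $x$ next subformulae and $u$ until subformulae. Algorithm 1 decides their equivalence in time $O^*(2^x4^u)$. If they are inequivalent, they differ on a lasso of length $O((x+u+1)2^x3^u)$.*

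*Proof.* Correctness follows from (2), Corollary 1 and Lemma 5.

For step 1, apply Fact B to the disjoint union of the two automata. A state $q$ is labelled by the vector $([\varphi]_{c,q})_{c\in\Gamma}$, or by its counterpart for $\psi$. Step 2 finds strongly connected components in graphs with at most $2\cdot2^x3^u$ states in total. Step 3 applies Fact B to the union of the components, with colours as labels and with missing transitions sent to a sink that has its own label.

For step 4, sort the triples (component, $\approx$-class, prefix of a state). A sibling test is then a lookup in this table. Given $D$ and $S\subsetneq S_D$, there is only one candidate $C$ with $S_C=S$, and $D\trianglelefteq C$ is checked on one state of $D$. For each formula, the number of pairs $(D,S)$ is at most
$$\sum_{S'\subseteq U}2^{t-|S'|}\,2^{|S'|}\le2^x4^u.$$
Induction on (3) gives $|m_D|\le2^{u|S_D|}$, so all integers have polynomially many bits. This proves the time bound.

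For the length bound, let $\mu(v)$ be the 0/1 matrix of the action of $v$ on the disjoint union of all components. Its order is $d\le2\cdot2^x3^u$, and $\mu(vw)=\mu(v)\mu(w)$. By Lemma 3, $f_\varphi(v)-f_\psi(v)$ is a linear function of $\mu(v)$ for non-empty $v$.

Suppose that this function is non-zero at $cv$, where $c$ is a letter. By Fact C, $\mu(v)$ is a linear combination of matrices $\mu(v')$ with $|v'|\le2d\log_2d+4d$. The function is therefore non-zero at one of the words $cv'$. The two types of $(cv')^\omega$ then have different colours. By Fact B, these colours differ on a word $w$ of length at most $2^{x+u+1}$. The formulae differ on $w(cv')^\omega$. ∎

For safety and co-safety formulae, the extra cost in $u$ can be avoided.

**Theorem 2.** *In Theorem 1, suppose that both formulae are safety formulae, or that both are co-safety formulae. Then equivalence can be decided in time $O^*(2^{x+u})$, and inequivalent formulae differ on a lasso of length $O((u+1)2^{x+u})$.*

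*Proof.* Negating both formulae if necessary, assume that they are safety formulae. Call a component $C$ of $A^\varphi_\emptyset$ *fair* if, for every $i\in U$, it has a transition outside $A^\varphi_{\{i\}}$. Choose a non-empty closed path in $C$ through one such transition for each $i$. Its label $v_C$ can be taken of length at most $(u+1)|C|$. By Lemma 2, its base point is $\mathrm{tp}_\varphi(v_C^\omega)$. Do the same for $\psi$.

We claim that inequivalence implies $f_\varphi(v_C)\ne f_\psi(v_C)$ for one of these words. By symmetry, let $wv^\omega$ satisfy $\varphi$ and violate $\psi$. After appending copies of $v$ to $w$, we may assume that $w$ is non-empty and that every extension of $w$ violates $\psi$.

By Lemma 2, the closed path of $v$ at $\mathrm{tp}_\varphi(v^\omega)$ lies in a fair component $C$. Choose $z$ with $z\,\mathrm{tp}_\varphi(v_C^\omega)=\mathrm{tp}_\varphi(v^\omega)$. Then $wzv_C^\omega$ satisfies $\varphi$ and violates $\psi$, which proves the claim.

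The words $v_C$ have total length $O((u+1)2^{x+u})$. The types of $v_C^\omega$ are computed subformula by subformula, in time $O(|v_C|)$ for each. It remains to compare their colours, as computed in step 1. Fact B bounds the prefix of the lasso as before. ∎

**Corollary 2.** *Let $\varphi$ have $x$ next subformulae and $u$ until subformulae.*

1. *Independence can be tested, and the partition returned by $\mathcal{NDC}$ can be computed, in time $O^*(4^x16^u)$. Every dependent set has a counterexample of length $O((x+u+1)4^x9^u)$.*
2. *If $\varphi$ is a safety or co-safety formula, these bounds improve to $O^*(4^{x+u})$ and $O((u+1)4^{x+u})$.*

*Proof.* Each formula in Lemma 1 has at most $2x$ next and $2u$ until subformulae. Both are safety or co-safety formulae when $\varphi$ is. Theorems 1 and 2 give the bounds for a single test.

To obtain the partition, yes/no answers suffice. The formula $Q(V,Z)$ is unsatisfiable exactly when $V$ is independent in $\varphi$ with the variables of $Z$ reclassified as environment variables. So this too is a single test.

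Start with $V=\{y\}$. While $V$ is dependent, list $\overline V$ as $z_1,\dots,z_k$. Then $Q(V,\emptyset)$ is satisfiable and $Q(V,\overline V)$ is not. Find the least $j$ for which $Q(V,\{z_1,\dots,z_j\})$ is unsatisfiable, and add $z_j$ to $V$.

By Fact A, $z_j$ belongs to every independent superset of $V$. The process therefore ends with the least independent set containing $y$, which is the set that $\mathcal{NDC}$ assigns to $y$. The whole partition takes $O(|\mathcal O|^2)$ tests. ∎

## 7. Limits to further improvement

### The base four is optimal

**Theorem 3.** *Assume SETH, and let $\varepsilon>0$.*

1. *For each fixed $r\ge1$, satisfiability of a conjunction of $r$ formulae, each with at most $x$ next subformulae and one until subformula, cannot be decided in time $O^*((2^r-\varepsilon)^x)$.*
2. *Independence cannot be decided in time $O^*((4-\varepsilon)^x)$, even for satisfiable safety formulae with one until subformula and two system variables.*

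*Proof.* Take a $k$-CNF formula whose variables are divided into groups $0,\dots,r-1$ of $n$ variables each. Let its distinct clauses be $K_0,\dots,K_{M-1}$, so that $M=n^{O(k)}$. Let $K_{j,h}$ be the disjunction of the literals of $K_j$ from group $h$.

Use variables $p_0,\dots,p_{r-1}$, together with the bits of two binary numbers $\mathit{clk}$ and $\mathit{sel}$. Let $\mathit{inc}$ say that $\mathit{clk}$ increases by one modulo $Mn$. It is a Boolean combination of the bits of $\mathit{clk}$ and their next values. For a propositional formula $y$, put
$$\begin{aligned}B_h(y)={}&\mathit{inc}\wedge(\mathit{sel}<r)\wedge(y\leftrightarrow\bigcirc^ny)\\&\wedge\bigwedge_{j<M}\Bigl((\mathit{clk}=jn\wedge\mathit{sel}=h)\to K_{j,h}(y,\bigcirc y,\dots,\bigcirc^{n-1}y)\Bigr),\end{aligned}$$
and let $\theta_h=(\mathit{clk}=0)\wedge\Box B_h(p_h)$.

In a model of $\bigwedge_h\theta_h$, each $p_h$ repeats an assignment to group $h$. Clause $K_j$ is satisfied by the group that $\mathit{sel}$ names at time $jn$. Conversely, a satisfying assignment gives a model, by letting $\mathit{sel}$ name a suitable group for each clause.

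Each $\theta_h$ has polynomial length, $O(k\log n)$ variables, $n+O(k\log n)$ next subformulae and one until. An algorithm as in item 1 would thus decide $k$-CNF satisfiability on $rn$ variables in time $(2^r-\varepsilon)^nn^{O(k)}$. Since $(2^r-\varepsilon)^{1/r}$ is less than 2 and does not depend on $k$, this contradicts SETH.

For item 2, take $r=2$, give all the variables above to the environment, and let $\mathcal O=\{a,b\}$. Write $\langle y_0,y_1\rangle$ for $(\neg a\wedge y_0)\vee(a\wedge y_1)$. With $d=\langle p_0,p_1\rangle$, define
$$\varphi=(\mathit{clk}=0)\wedge\Box\Bigl((a\leftrightarrow b)\wedge(a\leftrightarrow\bigcirc a)\wedge\langle B_0(d),B_1(d)\rangle\Bigr).$$
The two branches share their next subformulae, so we still have $x=n+O(k\log n)$.

In a model of $\varphi$, either $a,b$ are always false and the play satisfies $\theta_0$, or they are always true and the play satisfies $\theta_1$. A play that admits at most one of these behaviours gives no counterexample. A play that admits both gives one, since taking $a$ from the first behaviour and $b$ from the second violates $a\leftrightarrow b$. Hence $\{a\}$ is dependent exactly when $\theta_0\wedge\theta_1$ is satisfiable, and we conclude as in item 1.

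The formula $\varphi$ is a safety formula. It is satisfiable, with $a,b,p_0$ always false and $\mathit{sel}$ always 1. ∎

The three smallest cases of item 1 put Section 6 in context. Under SETH, the case $r=1$ makes the factor $2^x$ of Theorem 1 optimal. The case $r=2$ shows that implication needs base 4, although equivalence needs only base 2. The case $r=3$ shows that queries $(\psi_1\wedge\psi_2)\to\psi_3$ need base 8 in general. Corollary 2 thus depends on the three formulae in (1) being copies of one another.

The bound on counterexamples needs no hypothesis.

**Theorem 4.** *For every $x\ge2$, there is a safety formula of polynomial length, with $x$ next subformulae and one until subformula, that has a dependent set all of whose lasso counterexamples have length at least $4^{x-1}$.*

*Proof.* Let $n=x-1$, $\mathcal I=\{p_1,\dots,p_{2n}\}$ and $\mathcal O=\{a,b\}$. Put $g_i=p_i\oplus\bigwedge_{j<i}p_j$, the next value of bit $i$ of a binary counter. Take
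$$\varphi=\Box\Bigl((a\leftrightarrow b)\wedge(a\leftrightarrow\bigcirc a)\wedge\bigwedge_{i\le n}\bigl(\bigcirc\langle p_i,p_{n+i}\rangle\leftrightarrow\langle g_i,g_{n+i}\rangle\bigr)\Bigr).$$
One constant behaviour of $a,b$ checks the lower $n$ bits, and the other checks the upper $n$ bits. As in the preceding proof, the plays of counterexamples for $\{a\}$ are those that pass both checks. They count modulo $4^n$, so their period is $4^n$. ∎

### Deterministic Büchi automata need the third copy

Definition 1 and Lemma 1 apply to any set of traces in place of a formula. For a fixed set of variables and a deterministic weak automaton with $N$ states, Lemma 1 and the minimisation algorithm of Löding (2001) test independence in time $O(N^2\log N)$. Büchi acceptance is enough to remove this saving.

**Theorem 5.** *Fix two environment variables and two system variables. For deterministic Büchi automata with $N$ states, and likewise for deterministic co-Büchi automata:*

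1. *the worst-case length of a shortest counterexample is $\Theta(N^3)$;*
2. *independence can be decided in time $O(N^3)$ and, assuming SETH, not in time $O(N^{3-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* The counterexamples are accepted by a product of three copies of the automaton. Its acceptance condition is a conjunction of three Büchi or co-Büchi conditions. The usual emptiness test gives both upper bounds.

For the lower bounds, name the four environment valuations $1,2,3,\#$. A *block* of a play is a maximal factor without $\#$ that is followed by $\#$. Let $L_1,L_2,L_3\subseteq\{1,2,3\}^*$ have deterministic finite automata with at most $s$ states each. Consider three properties of plays:

- $P$: every block belongs to $L_1$;
- $G$: infinitely many blocks belong to $L_3$;
- $H$: infinitely many blocks lie outside $L_2$.

The property $P$ has a deterministic safety automaton with $O(s)$ states, and $G$ has a deterministic Büchi automaton with $O(s)$ states. So does $G\wedge H$. Its automaton tests successive blocks against $L_3$ until one belongs, then against $L_2$ until one does not, and then visits an accepting state and starts again. Only one test runs at a time.

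Let the initial values of the system variables $a,b$ select the property that the play must satisfy, and leave their later values unconstrained:

| | $b=0$ | $b=1$ |
|---|---|---|
| $a=0$ | $G\wedge H$ | $G$ |
| $a=1$ | $P$ | $P$ |

This specification has a deterministic Büchi automaton with $O(s)$ states. Negating the two entries of the first row gives a deterministic co-Büchi automaton of the same order of size.

In either case, a play gives a counterexample for $\{a\}$ exactly when its permitted pairs $(a,b)$ do not form a Cartesian product. This happens exactly when $P$ holds and the entries of the first row differ, that is, when $P\wedge G\wedge\neg H$ holds.

Such a play has infinitely many blocks in $L_1\cap L_2\cap L_3$. Conversely, every $w$ in this intersection gives such a play, namely $(w\#)^\omega$. So $\{a\}$ is dependent exactly when the intersection is non-empty. Moreover, the loop of any lasso counterexample is longer than the shortest word in the intersection.

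For item 1, let $L_1=(1^n\{2,3\})^*$. Let $L_2$ consist of the words that lie in $(2^n3)^*$ once the 1s are erased, and $L_3$ of the words with exactly $n$ occurrences of 3. Then $s=O(n)$. The intersection is non-empty, and its words have $n$ occurrences of 3, $n^2$ occurrences of 2 and more than $n^3$ occurrences of 1.

For item 2, take a $k$-CNF formula with $M$ clauses and three groups of $n$ variables. Let $L_h$ consist of the words $y_1y_2y_3z$, with $y_1,y_2,y_3\in\{1,2\}^n$ and $z\in\{1,2,3\}^M$, such that $y_h$, read as an assignment to group $h$, satisfies every clause $j$ with $z_j=h$.

An automaton for $L_h$ stores only $y_h$ and its current position. Hence $s=O(2^n(n+M))$, and the automaton can be built in time $2^nn^{O(k)}$. The intersection is non-empty exactly when the formula is satisfiable. Time $O(N^{3-\varepsilon})$, where we may assume $\varepsilon<1$, would therefore decide satisfiability on $3n$ variables in time $2^{(3-\varepsilon)n}n^{O(k)}$, contrary to SETH. ∎

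## 8. Conclusion

The test behind $\mathcal{NDC}$ mentions three copies of the specification, but for next subformulae it is enough to pay for two. The resulting base 4 is optimal for the length of counterexamples and, under SETH, for running time. For safety formulae, base 4 is optimal in the total number of temporal subformulae. For deterministic Büchi automata, the original threefold product is already optimal in the same two senses.

These are worst-case results for explicit-state algorithms, and they make no prediction about symbolic model checkers on particular benchmarks. The length bounds do apply to any bounded model checker, since they limit the lassos it must examine before it can declare a set independent.

The dependence on until subformulae remains open for general formulae. There our bounds have bases 16 and 9, against the base 8 of the original query, so that query is preferable when until subformulae dominate. We do not know whether time $O^*(4^{x+u})$ can be achieved for all of LTL.

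## References

Akshay, S., Basa, E., Chakraborty, S., Fried, D., 2024. On dependent variables in reactive synthesis. TACAS 2024. arXiv:2401.11290.

Berstel, J., Reutenauer, C., 1990. Zeta functions of formal languages. *Transactions of the AMS* 321, 533–546.

Carton, O., Michel, M., 2003. Unambiguous Büchi automata. *Theoretical Computer Science* 297, 37–81.

Cohen, J., Perrin, D., Pin, J.-É., 1993. On the expressive power of temporal logic. *Journal of Computer and System Sciences* 46, 271–294.

de Oliveira Oliveira, M., Wehar, M., 2020. On the fine grained complexity of finite automata non-emptiness of intersection. DLT 2020.

Fagin, R., 1977. Multivalued dependencies and a new normal form for relational databases. *ACM Transactions on Database Systems* 2, 262–278.

Finkbeiner, B., Geier, G., Passing, N., 2021. Specification decomposition for reactive synthesis. arXiv:2103.08459.

Fischer, R., 1975. Sofic systems and graphs. *Monatshefte für Mathematik* 80, 179–186.

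Hopcroft, J., 1971. An $n\log n$ algorithm for minimizing states in a finite automaton. In: *Theory of Machines and Computations*. Academic Press, 189–196.

Iannopollo, A., Tripakis, S., Sangiovanni-Vincentelli, A., 2018. Specification decomposition for synthesis from libraries of LTL Assume/Guarantee contracts. DATE 2018.

Impagliazzo, R., Paturi, R., 2001. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62, 367–375.

Löding, C., 2001. Efficient minimization of deterministic weak ω-automata. *Information Processing Letters* 79, 105–109.

Oca, J., Hermo, M., Bolotov, A., 2023. A correct algorithm for identifying independent variable sets in reactive systems. arXiv:2307.00540.

Shitov, Y., 2019. An improved bound for the lengths of matrix algebras. *Algebra & Number Theory* 13, 1501–1507.

Vardi, M.Y., Wolper, P., 1994. Reasoning about infinite computations. *Information and Computation* 115, 1–37.

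Williams, R., 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 357–365.
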